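\documentclass[letterpaper,twocolumn,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\begin{document}
\title{Why is Iterative Decoding of LT Codes Not Universal\\ for Erasure Correlated Sources?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Yedla, Pfister and Narayanan on sending two erasure correlated sources over erasure channels. The theorem says that iteratively decoded Luby Transform (LT) codes cannot reach both the extremal symmetric point and a corner point of the capacity region. For every correlation parameter $0<p<1$, we show that a corner point alone is out of reach of non-systematic LT ensembles, whatever their degree distributions. The proof integrates one density evolution inequality and applies the Cauchy--Schwarz inequality once. It gives an explicit gap to capacity. A counting version of the argument needs no density evolution and covers degree distributions that vary with the blocklength.
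\end{abstract}

\section{Introduction}
\label{intro}
Two encoders each observe $k$ symbols, one from the source $U^{(1)}$ and the other from a correlated source $U^{(2)}$. Encoder $j$ works alone at rate $R_j=k/n_j$ and reaches a common receiver over its own channel, of capacity $C_j$. In terms of $c_j=C_j/R_j$, the capacity region is described by the Slepian-Wolf conditions \cite{SW,YPN}
\begin{equation}
\label{eq:sw}
\begin{split}
c_1 &\geq \mathrm{H}\bigl(U^{(1)}|U^{(2)}\bigr),\\
c_2 &\geq \mathrm{H}\bigl(U^{(2)}|U^{(1)}\bigr),\\
c_1+c_2 &\geq \mathrm{H}\bigl(U^{(1)},U^{(2)}\bigr).
\end{split}
\end{equation}
Encoders that do not know the channels need one scheme that works throughout this region. Such a scheme is called \emph{universal}.

LT codes \cite{Luby} are a natural candidate, since they are universal for a single user on the erasure channel. For two erasure correlated sources, Yedla, Pfister and Narayanan \cite{YPN} constructed LT ensembles that achieve the extremal symmetric point. Their main theorem \cite[Theorem 4.2]{YPN} is that iteratively decoded LT codes cannot achieve this point together with a corner point. The argument given there treats the constructed ensembles and locates a fixed point of density evolution approximately. Universality was later obtained with spatially coupled LDPC codes \cite{SC,YJNP}.

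The closest other work concerns a single LT code whose receiver already knows some of the source bits. Sejdinovi\'c \emph{et al.} \cite{SPDI} gave performance bounds and linear programming designs for that problem. Gummadi, Shokrollahi and Sreenivas \cite{GSS} showed that no degree distribution has asymptotically optimal overhead when a nontrivial constant fraction of the bits is known. Revealing one source reduces a corner point to this setting, so the qualitative obstruction should be credited to them. (We quote \cite{GSS} from memory and have not been able to compare our proof with those in \cite{SPDI,GSS}.) Bounding the number of received symbols by integrating the decoding condition is also a known technique; see Sanghavi \cite{San}.

Our contribution is a proof of a few lines that handles all degree distributions at once and yields an explicit gap. It does not solve for a fixed point or identify an optimal degree distribution. It also needs no compactness argument or uniqueness theorem for the soliton distribution. We fix the model next and list the results in Section~\ref{sec:summary}.

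\section{System Model for Erasure Correlation}
\label{sec:model}
Fix $0<p<1$ and put $q=1-p$. Each position in $\{1,\ldots,k\}$ is, independently, \emph{shared} with probability $p$ and \emph{private} otherwise. The sources have the same uniform bit at a shared position and independent uniform bits at a private one. The set $\mathcal{P}$ of shared positions is known only to the decoder.

Channel $j$ erases bits independently with probability $\epsilon_j$. Thus $c_j=(1-\epsilon_j)/R_j$ is the expected number of received bits per source bit, and (\ref{eq:sw}) becomes
\[
c_1\geq q,\qquad c_2\geq q,\qquad c_1+c_2\geq 2-p.
\]
The \emph{corner points} are $(q,1)$ and $(1,q)$, and the \emph{extremal symmetric point} is $(1-p/2,\,1-p/2)$. The values $p=0$ and $p=1$ must be excluded, because they give single-user problems on which LT codes achieve capacity \cite{Luby}.

\subsection{LT codes}
User $j$ has a degree distribution $\Omega^{(j)}(t)=\sum_{d\geq1}\Omega^{(j)}_dt^d$. Each of its $n_j$ generator nodes independently draws a degree $d$ from this distribution, picks a uniformly random set of $d$ source bits, and transmits their XOR. Nothing else is transmitted. The users may have different rates and degree distributions. We describe a code and its channel together by
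\[
F_j(t)=c_j\,\Omega^{(j)}(t),
\]
which has non-negative coefficients and satisfies $F_j(1)=c_j$.

\subsection{Iterative Decoder}
With erasures, message passing is equivalent to repeating two steps until neither applies \cite{RU}. If a received generator node has exactly one unknown source bit, that bit is recovered. If a bit at a shared position is known in one source, it is copied to the other.

\section{Outline of the paper and summary of results}
\label{sec:summary}
The results below hold for the model of Section~\ref{sec:model}.
\begin{itemize}
\item Section~\ref{sec:de} recalls the density evolution equations. For completeness, Section~\ref{sec:sym} verifies that the ensembles of \cite{YPN} achieve the extremal symmetric point.
\item Section~\ref{sec:corner} contains the main result, Theorem~\ref{thm:corner}: no sequence of LT ensembles achieves a corner point under iterative decoding. Its entire proof is Appendix~\ref{app:corner}, which uses neither of the other theorems.
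\item Section~\ref{sec:finite} extends this conclusion to degree distributions that depend on $k$, with no limit on the number of iterations.
\end{itemize}

\section{Analysis of LT Codes}
\label{sec:analysis}

\subsection{Density Evolution Equations}
\label{sec:de}
Fix the rates, the channels and two degree distributions of finite mean, and let $k\to\infty$. Let $x_i$ and $y_i$ be the erasure probabilities of the messages leaving the bits of sources $1$ and $2$ at iteration $i$. A bit of source $1$ receives a Poisson number of unerased messages from generator nodes, with mean $F_1'(1-x_i)$. Together with the shared positions, this gives $x_0=y_0=1$ and
\begin{equation}
\label{eq:de}
\begin{split}
x_{i+1}&=\bigl[q+p\,\mathrm{e}^{-F_2'(1-y_i)}\bigr]\mathrm{e}^{-F_1'(1-x_i)},\\
y_{i+1}&=\bigl[q+p\,\mathrm{e}^{-F_1'(1-x_i)}\bigr]\mathrm{e}^{-F_2'(1-y_i)}.
\end{split}
\end{equation}
These are the standard equations \cite{RU} used in \cite{YPN}. In the notation there, $F_j'=\alpha_j(1-\epsilon_j)\rho^{(j)}$, where $\alpha_j$ is the mean degree of a source bit and $\rho^{(j)}$ is the generator degree distribution from the edge perspective.

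The recursion is monotone, so $x_i$ and $y_i$ decrease to limits $\delta_1$ and $\delta_2$. Since the source bits have Poisson degrees, these limits are also the residual bit erasure probabilities.

A sequence of ensembles and channels \emph{achieves} a point if $(c_1,c_2)$ tends to that point while $\delta_1,\delta_2\to0$. This allows a vanishing back-off in the rates or in the erasure probabilities. The design rate in \cite{YPN} has an extra factor $1-\mathrm{e}^{-\alpha_j}$. It does not affect the definition, because $\delta_j\geq q\,\mathrm{e}^{-\alpha_j}$ forces this factor to tend to $1$.

\subsection{The extremal symmetric point}
\label{sec:sym}
For $0\leq t<1$, let $u(t)$ be the positive root of $(q+pu)u=1-t$, and write
\[
\phi(t)=-\ln u(t)=\sum_{d\geq1}a_dt^d.
\]
The ensembles of \cite[Theorem 4.1]{YPN} are truncations of this series. We state their performance in terms of the actual rate $k/n_j$.

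\begin{theorem}
\label{thm:sym}
Let $0<p<1$, $N\geq1$ and $\mu>0$. Define $F$ by $F(0)=0$ and
\[
F'(t)=\mu+\sum_{d=1}^{N}a_dt^d+t^N.
\]
Then $F$ has non-negative coefficients and
\begin{equation}
\label{eq:rate}
0\leq F(1)-\Bigl(\mu+1-\frac p2\Bigr)\leq\frac1{N+1}.
\end{equation}
If $F_1=F_2=F$, then $\delta_1=\delta_2\leq1/N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}
Letting $N\to\infty$ and $\mu\to0$, we see that the extremal symmetric point is achieved.

\subsection{A Corner Point}
\label{sec:corner}
At the corner $c_1=q$, the decoder receives from user $1$ only as many bits as there are private positions, so almost none can be wasted. A generator node whose neighbors are all shared is wasted, and on average $kF_1(p)$ such nodes are received. Hence $F_1(p)$ must vanish. This pushes all degrees to infinity, and then decoding cannot get started.

To make this precise, define for $p\leq t\leq1$
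\[
I(t)=\int_p^t\ln\frac{q}{1-s}\,\mathrm{d}s=t-p-(1-t)\ln\frac{q}{1-t}.
\]
This function is continuous, is positive for $t>p$, and has $I(1)=q$.

\begin{theorem}
\label{thm:corner}
Let $0<p<1$. For any two LT ensembles and erasure channels with $\delta_1\leq1-\sqrt p$,
\begin{equation}
\label{eq:gap}
c_1\bigl(c_1-I(1-\delta_1)\bigr)\geq I(\sqrt p)^2>0.
\end{equation}
Consequently, under iterative decoding, no sequence of LT ensembles achieves a point with $c_1=q$ or $c_2=q$. In particular, none achieves both the extremal symmetric point and a corner point.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:corner}.
\end{proof}
Thus LT codes are not universal under iterative decoding. The bound does not involve the second code or channel. It therefore covers both $(q,1)$ and $(q,1-p/2)$, which are the points called corner points in Sections IV-B and IV-D of \cite{YPN}. For $p=1/2$, it shows that a vanishing erasure probability requires $c_1>0.505$ in the limit, whereas (\ref{eq:sw}) permits $c_1=0.5$.

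\section{Performance of Blocklength-Dependent Ensembles}
\label{sec:finite}
Density evolution fixes the degree distribution and the number of iterations before $k$ grows. It does not directly cover choices such as the robust soliton distribution \cite{Luby}, which depends on $k$. The proof of Theorem~\ref{thm:corner}, however, needs only an upper bound on $F_1(p)$ and a lower bound on $F_1(\sqrt p)$. Both can be obtained by counting.

\begin{theorem}
\label{thm:finite}
Let $0<p<1$ and $\gamma=(\sqrt p-p)/2$. Let $k\to\infty$, and allow the rates, erasure probabilities and LT degree distributions to depend on $k$. Suppose that $c_1\to c<\infty$, and that the expected fraction of bits of source $1$ still unknown when the iterative decoder halts tends to $0$. Then
\[
c\,(c-q)\geq\gamma^4/64>0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}
A vanishing block error probability implies a vanishing bit erasure probability, so the corner points are excluded under either criterion.

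\section{Conclusions and Future Work}
For $0<p<1$, iteratively decoded LT codes stay a positive distance from the corner points. Decoding can start only if a constant fraction of the generator nodes have low degree, and a constant fraction of those see only shared bits. The inequality $F_1(\sqrt p)^2\leq F_1(1)F_1(p)$ expresses this conflict. Two questions are not addressed here.
\begin{itemize}
\item We have not optimized the constants. What is the exact gap as a function of $p$?
\item Which asymmetric points on the line $c_1+c_2=2-p$, strictly between the corners, can LT codes achieve?
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm:sym}}
\label{app:sym}
The truncation argument is that of \cite{YPN}, and resembles the one for Raptor codes \cite{Sho}. We bound the coefficients $a_d$ by differentiation, which avoids their closed form.

Put $s=q+2pu=\sqrt{(1+p)^2-4pt}$. Then $u'=-1/s$ and $1/u=(s+q)/(2(1-t))$, so
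\[
\phi'(t)=\frac{h(t)}{1-t},\qquad h(t)=\frac12\Bigl(1+\frac{q}{s(t)}\Bigr).
\]
By the binomial series, $h$ has non-negative coefficients, and they sum to $h(1)=1$. The numbers $da_d$ are their partial sums, so $0\leq a_d\leq1/d$. Changing variables from $t$ to $u$ gives
\[
\sum_{d\geq1}\frac{a_d}{d+1}=-\int_0^1(q+2pu)\ln u\,\mathrm{d}u=1-\frac p2.
\]
The terms with $d>N$ sum to at most $1/(N+1)$, which proves (\ref{eq:rate}).

For $0\leq t\leq1-1/N$, we have
\[
\sum_{d>N}a_dt^d\leq\frac{t^{N+1}}{(N+1)(1-t)}\leq t^N,
\]
and hence $\mathrm{e}^{-F'(t)}\leq\mathrm{e}^{-\mu}u(t)$. By symmetry $x_i=y_i$. So (\ref{eq:de}) and the definition of $u$ give $x_{i+1}\leq\mathrm{e}^{-\mu}x_i$ whenever $x_i\geq1/N$. It follows that $\delta_1=\delta_2\leq1/N$.

\section{Proof of Theorem \ref{thm:corner}}
\label{app:corner}
Write $F(t)=F_1(t)=\sum_df_dt^d$. Given $p\leq t<1-\delta_1$, choose $i$ with $x_i\geq1-t>x_{i+1}$. Since $F'$ is non-decreasing, (\ref{eq:de}) gives
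\[
1-t>x_{i+1}\geq q\,\mathrm{e}^{-F'(1-x_i)}\geq q\,\mathrm{e}^{-F'(t)}.
\]
Thus $F'(t)>\ln\frac{q}{1-t}$. Integrating, we obtain
\[
F(t)\geq F(p)+I(t),\qquad p\leq t\leq1-\delta_1.
\]
Taking $t=\sqrt p$ gives $F(\sqrt p)\geq I(\sqrt p)$. Taking $t=1-\delta_1$ gives $F(p)\leq c_1-I(1-\delta_1)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
F(\sqrt p)^2=\Bigl(\sum_df_d\,p^{d/2}\Bigr)^2\leq F(1)F(p)=c_1F(p).
\end{equation}
Substituting the two bounds proves (\ref{eq:gap}).

If $c_1\to q$ and $\delta_1\to0$, the left side of (\ref{eq:gap}) tends to $q(q-I(1))=0$. This is impossible, because $I(\sqrt p)^2$ is a positive constant. The case $c_2\to q$ follows by exchanging the users.

\section{Proof of Theorem \ref{thm:finite}}
\label{app:finite}
Write $F=F_1$ and $n=n_1$. Let $v_1,\ldots,v_M$ be the private positions recovered in source $1$, in order of recovery. By assumption, $\mathbb{E}M/k\to q$. Each $v_\ell$ is recovered from a different received generator node of code $1$. The neighbors of that node include $v_\ell$ and lie in $\mathcal{P}\cup\{v_1,\ldots,v_\ell\}$.

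A node of degree $d$ has a private neighbor with probability $1-p^d$. Hence $\mathbb{E}M\leq k(c_1-F(p))$, and so
\begin{equation}
\label{eq:upper}
F(p)\leq c-q+o(1).
\end{equation}

Next we use a standard union bound. Let $m=\lceil\gamma k\rceil$. If $M\geq m$, there are a set $T$ of $m$ positions and $m$ received nodes whose neighbors all lie in $\mathcal{P}\cup T$. Since $p+\gamma<\sqrt p$, the law of large numbers gives $|\mathcal{P}|+m\leq\sqrt p\,k$ with probability $1-o(1)$. Fix such a $\mathcal{P}$ and any $T$ of size $m$. Independently of the others, each node is received and has all its neighbors in $\mathcal{P}\cup T$ with probability at most $(1-\epsilon_1)\Omega^{(1)}(\sqrt p)=kF(\sqrt p)/n$. Using $\binom am\leq(\mathrm{e}a/m)^m$, we get
\begin{align*}
\Pr(M\geq m)&\leq\binom km\binom nm\Bigl(\frac{kF(\sqrt p)}{n}\Bigr)^m+o(1)\\
&\leq\Bigl(\frac{\mathrm{e}^2F(\sqrt p)}{\gamma^2}\Bigr)^m+o(1).
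\end{align*}
On the other hand, $\Pr(M\geq m)\geq(\mathbb{E}M-m)/k\to q-\gamma>0$. Since $\mathrm{e}^2<8$, it follows that
\begin{equation}
\label{eq:lower}
F(\sqrt p)\geq\gamma^2/8\quad\text{for all large }k.
\end{equation}
Inequality (\ref{eq:cs}) holds for every degree distribution. Substituting (\ref{eq:upper}) and (\ref{eq:lower}) into it and letting $k\to\infty$ completes the proof.

\begin{thebibliography}{10}
\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{YPN}
A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Can iterative decoding for erasure correlated sources be universal?'' in \emph{Proc. 47th Allerton Conf. on Communication, Control, and Computing}, 2009, arXiv:0910.1123.

\bibitem{Luby}
M.~Luby, ``LT codes,'' in \emph{Proc. IEEE Symp. on Foundations of Computer Science}, 2002.

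\bibitem{SC}
A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Universality for the noisy Slepian-Wolf problem via spatial coupling,'' 2011, arXiv:1105.6374.

\bibitem{YJNP}
A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' 2012, arXiv:1208.4080.

\bibitem{SPDI}
D.~Sejdinovi\'c, R.~J. Piechocki, A.~Doufexi, and M.~Ismail, ``Fountain code design for data multicast with side information,'' \emph{IEEE Trans. Wireless Commun.}, vol.~8, no.~10, 2009.

\bibitem{GSS}
R.~Gummadi, A.~Shokrollahi, and R.~Sreenivas, ``Broadcasting with side information,'' in \emph{Proc. IEEE Information Theory Workshop}, 2010.

\bibitem{San}
S.~Sanghavi, ``Intermediate performance of rateless codes,'' 2006, arXiv:cs/0612075.

\bibitem{RU}
T.~J. Richardson and R.~L. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Sho}
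A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~6, pp.~2551--2567, 2006.
\end{thebibliography}
\end{document}
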